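# Converse Theorems for Conjunctions and Disjunctions of Static IQCs: A Complete Test and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain system is often described by several incremental integral quadratic constraints (IQCs), joined by "and" and "or". This paper characterizes robust incremental stability of a stable, strictly proper linear time-invariant plant against all causal systems that meet such a description. The multipliers are static, one constraint is a gain bound, and the constraints are imposed along the usual homotopy. Multipliers inside a disjunction must be positive-negative, but the others need not be. We give a hierarchy of tests indexed by a depth $d$. If a test succeeds, the loop is uniformly incrementally bounded. If it fails, the loop is destabilized by a linear periodic system that violates the constraints by only $O(1/d)$. The constant depends only on the gain bound and the largest multiplier norm. For a conjunction, each test is one linear matrix inequality. If all multipliers are positive-negative, depth one is exact up to an arbitrarily small violation. In general no computable depth suffices: robust stability against a conjunction of static IQCs is undecidable.

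## I. Introduction

Integral quadratic constraints (IQCs) [2] and scaled relative graphs (SRGs) [3] certify feedback stability by separating the graphs of two systems. A converse theorem states that such a certificate is also necessary for robust stability. Converse theorems are known for a single constraint [4], [5], and for norm bounds on the separate blocks of a time-varying uncertainty [6], [7]. Related necessity results concern gain- and phase-type multipliers [8] and matrices with a prescribed SRG region [9].

Van den Eijnden, Chen and Khong [1] recently studied systems described by several static IQCs. In a *disjunctive* class each increment satisfies at least one constraint, and in a *conjunctive* class it satisfies all of them. They obtain a converse theorem for unions of disks and leave the conjunctive case open.

The difficulty is one of realization. When the IQC test fails, the S-procedure [6] supplies one pair of signals that satisfies the constraints. A converse theorem needs a causal system that produces this pair and satisfies the constraints on all other inputs too. Such a system need not exist. Failures of interpolation for intersections of operator classes are known in optimization [10], where additional points have been used to derive stronger inequalities [11].

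In this paper we identify the missing multipliers. We consider a stable, strictly proper linear time-invariant (LTI) plant and a conjunction of clauses. Each clause is either one static IQC or a disjunction of static positive-negative IQCs, and one clause is a gain bound. As in [1], the constraints apply to all scalings $\tau H$, $0\le\tau\le1$, of the uncertainty $H$. The results are as follows.

1. A hierarchy of multiplier tests is complete, with an explicit rate. Failure at depth $d$ produces a causal destabilizing system within $O(1/d)$ of the constraints (Theorem 1). No convexity is required of the uncertainty class.
2. Disjunctions can be eliminated. Up to an arbitrarily small tolerance, it is necessary and sufficient to check the conjunctions obtained by replacing each clause with a convex combination of its multipliers (Corollary 2).
3. The stability margin, measured as a tolerance on the constraints, can be computed to any accuracy (Corollary 3). Whether it is positive is decidable if all multipliers are positive-negative, and undecidable in general (Theorem 2).

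Several ingredients come from elsewhere. Our multipliers are defined by noncommutative sums of squares [12], [13], and the finite termination in the positive-negative case parallels the convex Positivstellensatz [14]. The tapering step is a quantitative form of Voiculescu's homotopy argument [15], which has counterparts for almost commuting matrices [16], [17]. Passing from incremental gains to linearizations goes back to [18]. The treatment of disjunctions uses convexity of the joint essential numerical range [19]. Group relations have been used for related undecidability results in [20], [21]. To our knowledge, the robust stability theorems below are new.

Section II fixes notation, and Section III defines the system classes and the tests. Section IV proves the converse theorems, Section V proves undecidability, and Section VI concludes.

## II. Notation and Preliminaries

### A. Signals and Systems

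Let $\mathcal L_2$ be the space of real square-integrable functions on $[0,\infty)$, and $\mathcal L_{2e}$ its extended space. Truncation at time $T$ is denoted by $\Gamma_T$, and delay by $S_T$. The set $\mathcal B_\Delta$ consists of the causal maps $H$ on $\mathcal L_{2e}^n$ with $H(0)=0$ and finite incremental $\mathcal L_2$-gain $\|H\|_\Delta$. An *increment* of $H$ is a pair $(y_1-y_2,\,H(y_1)-H(y_2))$ with $y_1,y_2\in\mathcal L_2^n$. A system is *periodic* if it commutes with $S_T$ for some $T>0$.

Let $\mathfrak h$ be a real Hilbert space. Real matrices act on $\mathfrak h^n$ in the natural way, and an operator on $\mathfrak h^n$ is an $n\times n$ matrix of operators on $\mathfrak h$. A *multiplier* is a real symmetric matrix
$$M=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\in\mathbb R^{2n\times2n}.$$
It is *positive-negative* if $Q\succeq0$ and $R\preceq0$. For $z=(y,v)\in\mathfrak h^n\times\mathfrak h^n$, put
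$$\sigma_M(y,v):=\langle z,Mz\rangle=\operatorname{tr}(MZ),$$
where $Z=[\langle z_a,z_b\rangle]$ is the *Gram matrix* of $z$. If $M$ is positive-negative, concavity in $v$ gives
$$\sigma_M(y,\tau v)\ge\tau\sigma_M(y,v)+(1-\tau)\langle y,Qy\rangle,\qquad 0\le\tau\le1.\tag{1}$$

### B. Feedback Systems and Stability

The feedback system $[H_1,H_2]$ is
$$u=w-H_2(y),\qquad y=H_1u.$$
Throughout, $H_1\in\mathcal{RH}_\infty^{n\times n}$ is strictly proper, $G:=-H_1$, and $H_2\in\mathcal B_\Delta$. Strict properness gives a constant $c$ with
$$|(Gu)(t)|\le c\,\|\Gamma_tu\|.\tag{2}$$
Picard iteration then shows that $I+H_2H_1$ and $I-GH_2$ have causal inverses on $\mathcal L_{2e}^n$, so the loop is well posed.

The loop is *incrementally bounded* if $F_{[H_1,H_2]}:=(I+H_2H_1)^{-1}$ belongs to $\mathcal B_\Delta$. It is *uniformly* so on a class if $\|F_{[H_1,H_2]}\|_\Delta$ is bounded over that class.

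## III. IQC Classes and Multiplier Tests

### A. Disjunctive and Conjunctive Classes

Fix finite nonempty sets of multipliers $\mathbf M_1,\dots,\mathbf M_m$, called *clauses*, and put
$$\psi(y,v):=\min_{1\le c\le m}\ \max_{M\in\mathbf M_c}\sigma_M(y,v).$$
Thus $\psi\ge0$ means that every clause contains a satisfied IQC.

**Definition 1.** For $\delta\ge0$, the class $\mathcal H_\delta$ consists of all $H\in\mathcal B_\Delta$ such that
$$\psi(y,\tau v)\ge-\delta\|y\|^2$$
for every increment $(y,v)$ of $H$ and every $\tau\in[0,1]$.

The number $\delta$ is a tolerance on the constraints, and $\tau$ expresses the homotopy hypothesis of [1, Theorems 2.A and 2.B]. One clause gives the disjunctive class used there, and singleton clauses give the conjunctive class. We make two standing assumptions.

- **(A1)** One clause is the singleton $\{\operatorname{diag}(\gamma^2I,-I)\}$, with $\gamma>0$.
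- **(A2)** Every multiplier has $Q\succeq0$. Every multiplier in a clause with at least two elements is positive-negative.

For a singleton clause, $Q\succeq0$ is necessary for $\mathcal H_0$ to be nonempty, and nothing is assumed about $S$ or $R$. We write $\kappa:=(1+\gamma^2)\max\|M\|$, with the maximum taken over all the multipliers.

A *selection* $\lambda$ chooses one convex combination of the multipliers in each clause. The resulting $m$ multipliers form the set $\mathbf M(\lambda)$. The class defined by the conjunction of $\mathbf M(\lambda)$, with tolerance $\delta$, is contained in $\mathcal H_\delta$. A conjunctive description has only one selection.

### B. Tests of Depth $d$

Let $\mathsf X$ be an $n\times n$ matrix of noncommuting variables. We use $n\times n$ matrices of real polynomials in these variables and their formal adjoints. Define
$$q_M(\mathsf X):=Q+S\mathsf X+\mathsf X^*S^\top+\mathsf X^*R\mathsf X .$$
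For an operator $X$ on $\mathfrak h^n$, we have $\langle x,q_M(X)x\rangle=\sigma_M(x,Xx)$.

For an integer $d\ge1$ and a selection $\lambda$, the *generators* are
$$\gamma^2I-\mathsf X\mathsf X^*\quad\text{and}\quad q_M(\tau\mathsf X),\qquad M\in\mathbf M(\lambda),\quad\tau\in\{0,\tfrac1d,\dots,1\}.$$
Let $\mathcal Q_d(\lambda)$ be the cone of finite sums of terms $s^*s$ and $t^*gt$, where $g$ is a generator, $\deg s\le d+1$ and $\deg t\le d$.

**Definition 2.** The test $\mathrm T_d(\lambda)$ holds if there is a multiplier $M$ with $q_M\in\mathcal Q_d(\lambda)$ and
$$\begin{bmatrix}G(j\omega)\\I\end{bmatrix}^*M\begin{bmatrix}G(j\omega)\\I\end{bmatrix}\prec0\qquad\text{for all }\omega\in[0,\infty].\tag{3}$$
The test $\mathrm T_d$ holds if $\mathrm T_d(\lambda)$ holds for every selection $\lambda$.

The cone $\mathcal Q_d(\lambda)$ is parametrized by $O(md)$ positive semidefinite matrices of order $(2n)^{O(d)}$. By the Kalman–Yakubovich–Popov lemma, $\mathrm T_d(\lambda)$ is therefore a linear matrix inequality (LMI). Taking each $t$ to be a constant multiple of $I$ recovers the conic combinations of [1, Theorem 2.B]. Other choices can do arbitrarily better.

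**Example 1.** Let $n=2$, $\gamma=1$ and $0<\eta<1$. Impose both
$$\|v\|^2\le\eta^2\|y_1\|^2+\|y_2\|^2\quad\text{and}\quad\|v\|^2\le\|y_1\|^2+\eta^2\|y_2\|^2,$$
with multipliers $M_1$ and $M_2$. Take
$$H_1(s)=\frac{k}{s+1}\begin{bmatrix}1&0\\1&0\end{bmatrix}.$$
For $k\ge1$, every conic combination of the given multipliers violates (3) at $\omega=0$. However, with the coordinate projections $E_1,E_2$ and $s_0=\mathsf X(E_1-E_2)$,
$$2\eta^2I-\mathsf X^*\mathsf X=2E_1q_{M_1}E_1+2E_2q_{M_2}E_2+s_0^*s_0 .$$
Hence $\mathrm T_1$ holds for all $0\le k<1/(2\eta)$. $\square$

## IV. Converse Theorems

**Question.** *Which plants $H_1$ give an incrementally bounded loop with every system that satisfies the constraints?*

The following theorem is our main result.

**Theorem 1.** *Let $H_1\in\mathcal{RH}_\infty^{n\times n}$ be strictly proper, and assume (A1) and (A2). There is an absolute constant $C$ for which the following hold.*

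*(a) Suppose that for every selection $\lambda$, the test $\mathrm T_d(\lambda)$ holds for some $d$. Then $[H_1,H_2]$ is uniformly incrementally bounded on $\mathcal H_\delta$ for some $\delta>0$.*

*(b) If $\mathrm T_d$ fails, then $\mathcal H_{C\kappa/d}$ contains a linear periodic system $H_2$ for which $[H_1,H_2]$ is not incrementally bounded.*

*(c) If all multipliers are positive-negative and $\mathrm T_1$ fails, then $\mathcal H_\delta$ contains such a system for every $\delta>0$.*

### A. Sufficiency

The tests concern linear operators, whereas $H_2$ may be nonlinear and nonsmooth. Averaging its derivatives is not allowed, because the class need not be convex. We differentiate the closed loop instead.

**Lemma 1.** *Let $\delta\ge0$. Suppose that for every linear $X\in\mathcal H_\delta$, the operator $I-GX$ is invertible on $\mathcal L_2^n$ with $\|(I-GX)^{-1}\|\le\Lambda$. Then $[H_1,H_2]$ is uniformly incrementally bounded on $\mathcal H_\delta$.*

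*Proof.* All systems in $\mathcal H_\delta$ have incremental gain at most $\gamma_1:=(\gamma^2+\delta)^{1/2}$. We first show that if $H\in\mathcal H_\delta$ and $Y:=(I-GH)^{-1}$ belongs to $\mathcal B_\Delta$, then $\|Y\|_\Delta\le\Lambda$.

A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [22, Theorem 6.42]. Apply this to the map $(Y,H\circ Y)$, and let $(A,B)$ be its derivative at a point where it exists. The operators $A$ and $B$ are bounded and causal, and $A-GB=I$. Each pair $(Ax,Bx)$ is a limit of rescaled increments of $H$. It therefore satisfies the inequalities in Definition 1.

Causality of $H$ also gives $\|\Gamma_TBx\|\le\gamma_1\|\Gamma_TAx\|$. Consequently,
$$\|\Gamma_Tx\|\le(1+\gamma_1\|G\|)\,\|\Gamma_TAx\|.$$
On $\mathcal L_2^n[0,T]$, the operator $A=I+GB$ is a compact perturbation of the identity. It is injective there, hence invertible, and the bound on its inverse does not depend on $T$. Thus $A$ has a bounded causal inverse on $\mathcal L_2^n$.

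It follows that $X:=BA^{-1}$ is a linear member of $\mathcal H_\delta$, and $(I-GX)A=I$. Hence $\|A\|\le\Lambda$. By Fubini's theorem, in every direction there is a dense set of parallel lines on which the derivative exists almost everywhere. Integration along these lines gives $\|Y\|_\Delta\le\Lambda$.

Now fix $H_2\in\mathcal H_\delta$ and put $Y_\tau=(I-\tau GH_2)^{-1}$. We have $Y_0=I$. If $Y_\tau\in\mathcal B_\Delta$, then $\|Y_\tau\|_\Delta\le\Lambda$ by the first step. The contraction principle then gives $Y_{\tau'}\in\mathcal B_\Delta$ whenever $|\tau'-\tau|\Lambda\gamma_1\|G\|<1$. Finitely many steps reach $\tau=1$. Finally, $u=w-H_2(Y_1(H_1w))$, so
$$\|F_{[H_1,H_2]}\|_\Delta\le1+\gamma_1\Lambda\|G\|.\qquad\blacksquare$$

The next lemma shows that loss of stability is witnessed by a weakly null sequence. This is what allows disjunctions to be convexified.

Fix a free ultrafilter on $\mathbb N$, and say that a property holds for *most* $i$ if it holds on a set in the ultrafilter. The ultrapower $\mathfrak h$ of $\mathcal L_2$ is the Hilbert space of bounded sequences $(x_i)$ with the limit inner product, modulo null vectors. Bounded sequences of operators act on it termwise. In particular, $G$ acts on $\mathfrak h^n$.

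**Lemma 2.** *Suppose that the hypothesis of Lemma 1 fails for all $\delta>0$ and all $\Lambda$. Then there are a bounded operator $X$ on $\mathfrak h^n$ and unit vectors $y_k\rightharpoonup0$ such that*
$$\psi(x,\tau Xx)\ge0\quad(x\in\mathfrak h^n,\ 0\le\tau\le1),\qquad y_k-GXy_k\to0 .$$

*Proof.* Choose linear $X_i\in\mathcal H_{1/i}$ such that $I-GX_i$ is not invertible or has an inverse of norm at least $i$. Put $X=(X_i)$, $K_i=GX_i$ and $K=(K_i)$. The inequality for $\psi$ holds in the limit.

Complexify the spaces. If $\zeta-K$ is invertible, then $\zeta-K_i$ and its adjoint are uniformly bounded below for most $i$. So $\zeta-K_i$ has a uniformly bounded inverse for most $i$. Consequently $1$ belongs to the spectrum of $K$. Let $\mu\ge1$ be the largest real point of that spectrum.

Suppose there is no weakly null sequence of unit vectors with $(\mu-K)y_k\to0$. Then $\mu-K$ has finite-dimensional kernel and closed range. It is a limit of invertible operators, so it is Fredholm of index zero. By the analytic Fredholm theorem, $\mu$ is an isolated spectral point with a nonzero Riesz projection $P$ of finite rank [23, Chapter IV, §5].

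Take a small circle around $\mu$ that does not enclose $0$. By compactness, the resolvents of $K_i$ exist and are uniformly bounded on this circle for most $i$. The corresponding Riesz projections satisfy $(P_i)=P$. For most $i$, the projection $P_i$ is therefore nonzero and of finite rank, and $K_i$ has a nonzero eigenvalue. But (2) gives
$$\|\Gamma_tK_ix\|^2\le c'\int_0^t\|\Gamma_sx\|^2\,ds ,$$
so Gronwall's inequality excludes nonzero eigenvalues.

Hence the required sequence exists for $\mu-K$. Taking real or imaginary parts and renormalizing makes it real. Replacing $X$ by $X/\mu$ completes the proof. $\blacksquare$

*Proof of Theorem 1(a).* Suppose the conclusion is false. Lemmas 1 and 2 then provide $X$ and $(y_k)$.

Fix a clause $\mathbf M_c$. Let $W_c$ be the set of limits of the vectors $(\sigma_M(x_k,Xx_k))_{M\in\mathbf M_c}$, where $(x_k)$ ranges over the weakly null sequences. This set is a convex cone. Indeed, given weakly null $(x_k)$ and $(x_k')$, pass to a subsequence of $(x'_k)$ for which all cross terms $\langle x_k,q_M(X)x'_k\rangle$ tend to zero. The sequence $x_k+x_k'$ then produces the sum of the two limits.

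Since $\psi(x,Xx)\ge0$, the cone $W_c$ does not meet the open negative orthant. Separation yields a convex combination $M_c$ of the clause such that
$$\liminf_k\sigma_{M_c}(x_k,Xx_k)\ge0\quad\text{whenever }x_k\rightharpoonup0 .$$
The same holds with $\tau X$ in place of $X$, for every $\tau\in[0,1]$. For a singleton this follows from Lemma 2, and for other clauses from (1). Also $\|X\|\le\gamma$.

Let $\lambda$ be the selection formed by the $M_c$. Every generator $g$ then satisfies $\liminf_k\langle x_k,g(X)x_k\rangle\ge0$ along weakly null sequences. Take $M$ from a successful test $\mathrm T_d(\lambda)$. Each sequence $t(X)y_k$ is weakly null, so $q_M\in\mathcal Q_d(\lambda)$ implies
$$\liminf_k\sigma_M(y_k,Xy_k)\ge0 .$$

On the other hand, (3) gives $\sigma_M(Gv,v)\le-\epsilon\|v\|^2$ for some $\epsilon>0$, first on $\mathcal L_2^n$ and then on $\mathfrak h^n$. Since $y_k-GXy_k\to0$, the norms $\|Xy_k\|$ are eventually bounded away from zero. Hence $\limsup_k\sigma_M(y_k,Xy_k)<0$, a contradiction. $\blacksquare$

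### B. Necessity

Let $\mathcal P$ be the convex cone generated by the matrices $\operatorname{Re}(zz^*)$, where
$$z=(G(j\omega)v,\ v),\qquad\omega\in[0,\infty],\quad v\in\mathbb C^n .$$
This cone is closed, since it is generated by a compact set of matrices of trace one. Condition (3) says that $\operatorname{tr}(MZ)<0$ for every nonzero $Z\in\mathcal P$.

**Definition 3.** A *$\delta$-witness* for $\lambda$ consists of a finite-dimensional space $\mathfrak h$, an operator $X$ on $\mathfrak h^n$ and a vector $y\in\mathfrak h^n$, with two properties:

1. $q_M(\tau X)\succeq-\delta I$ for all $M\in\mathbf M(\lambda)$ and $\tau\in[0,1]$;
2. the Gram matrix of $(y,Xy)$ is a nonzero element of $\mathcal P$.

We first construct a witness, and then turn it into a causal system.

**Lemma 3.** *If $\mathrm T_d(\lambda)$ fails, there is a $(C_0\kappa/d)$-witness for $\lambda$, where $C_0$ is an absolute constant. If $d=1$ and all multipliers are positive-negative, there is a $0$-witness.*

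*Proof.* *Step 1: a partially defined operator.* The convex cones $\mathcal Q_d(\lambda)$ and $\{q_M: M\text{ satisfies (3)}\}$ are disjoint. Hence there is a nonzero linear functional $L$, on the symmetric polynomial matrices of degree at most $2d+2$, that is nonnegative on the first cone and nonpositive on the second. Define the symmetric matrix $Z$ by $\operatorname{tr}(MZ)=L(q_M)$ for all $M$. The bipolar theorem gives $Z\in\mathcal P$.

On polynomial rows of size $1\times n$ and degree at most $d+1$, define the positive semidefinite form
$$\langle p,p'\rangle=\tfrac12L(p^*p'+p'^*p).$$
Divide by the null vectors, and let $V_i$ be the image of the rows of degree at most $i$. A polynomial matrix $t$ of degree at most $i$ is, through its $n$ rows, an element of $V_i^n$.

The generators $\gamma^2I-\mathsf X^*\mathsf X$ and $\gamma^2I-\mathsf X\mathsf X^*$ show that left multiplication by $\mathsf X$ and by $\mathsf X^*$ gives well-defined maps $V_d^n\to V_{d+1}^n$ of norm at most $\gamma$. Both maps send $V_i^n$ into $V_{i+1}^n$, and $\langle\mathsf Xt,t'\rangle=\langle t,\mathsf X^*t'\rangle$ on $V_d^n$. Call the first map $X$. Nonnegativity of $L$ on $\mathcal Q_d(\lambda)$ gives
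$$\sigma_M(x,\tau Xx)\ge0,\qquad x\in V_d^n,\quad M\in\mathbf M(\lambda),\quad\tau\in\{0,\tfrac1d,\dots,1\}.\tag{4}$$

Let $y\in V_0^n$ be represented by the matrix $I$. Then $(y,Xy)$ has Gram matrix $Z$. If $y$ were zero, then $V_0=0$, and the two norm bounds would give $V_{d+1}=0$. This would force $L=0$. Hence $Z\ne0$.

*Step 2: the positive-negative case.* Let $d=1$, and let $P$ be the orthogonal projection onto $V_1^n$. It commutes with real matrices. Since $R\preceq0$, we have $\sigma_M(x,PXx)\ge\sigma_M(x,Xx)\ge0$ for $x\in V_1^n$. Moreover $PXy=Xy$. By (1), the operator $PX$ on $V_1^n$ gives a $0$-witness.

*Step 3: tapering.* In general, put $\mathfrak h=V_{d+1}$ and split $\mathfrak h^n$ into the layers $(V_i\ominus V_{i-1})^n$, $0\le i\le d+1$, where $V_{-1}=0$. Extend $X$ by zero on the last layer. The adjoint relation in Step 1 shows that $X$ is block tridiagonal with respect to the layers.

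For $d<9$, the operator $X$ is itself a witness if $C_0$ is large enough. Assume $d\ge9$. Define
$$\chi(\xi)=\cos^2(\pi\xi/d)\quad\text{for }|\xi|\le d/2,\qquad\chi(\xi)=0\quad\text{otherwise}.$$
Let $D$ multiply layer $i$ by $\chi(i)$. Then $XDy=Xy$. We claim that $XD$ gives the required witness. All constants in $O(\cdot)$ below are absolute.

Fix $M\in\mathbf M(\lambda)$ and $\tau\in[0,1]$, and write $A(\theta)=q_M(\theta X)$. This is a quadratic polynomial in $\theta$ with coefficients of norm $O(\kappa)$. Its blocks $A(\theta)_{ii'}$ vanish for $|i-i'|>2$. By (4) and linear interpolation between grid points,
$$\langle x,A(\theta)x\rangle\ge-O(\kappa/d^2)\|x\|^2,\qquad x\in V_d^n,\quad\theta\in[0,1].$$
In addition, $A(0)=Q\succeq0$ on all of $\mathfrak h^n$.

Put $b=\lceil\sqrt d\rceil$. Let $\varphi(k)$, $k\in\mathbb Z$, be proportional to $\max(b-|k|,0)$ and normalized by $\sum_k\varphi(k)^2=1$. Let $W_k$ multiply layer $i$ by $\varphi(i-k)$. Then $\sum_kW_k^2=I$, and the range of $W_k$ lies in $V_d^n$ whenever $\chi(k)\ne0$. Therefore
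$$B:=\sum_{k\in\mathbb Z}W_k\,A(\tau\chi(k))\,W_k\succeq-O(\kappa/d^2)\,I.\tag{5}$$

For $|i-i'|\le2$, the block $B_{ii'}$ is a weighted sum of the blocks $A(\tau\chi(k))_{ii'}$, with weights $\varphi(i-k)\varphi(i'-k)$. These weights are symmetric about $(i+i')/2$, are supported within distance $O(b)$ of that point, and have sum $1-O(b^{-2})$.

The function $\xi\mapsto A(\tau\chi(\xi))$ has derivative $O(\kappa/d)$, and this derivative has Lipschitz constant $O(\kappa/d^2)$. The linear term of its Taylor expansion about $(i+i')/2$ cancels by symmetry. Hence
$$B_{ii'}=A(\tau\chi(i))_{ii'}+O\!\left(\frac\kappa d+\frac\kappa{b^2}+\frac{\kappa b^2}{d^2}\right)=A(\tau\chi(i))_{ii'}+O(\kappa/d).$$

Since $|\chi(i)-\chi(i')|=O(1/d)$, we also have
$$q_M(\tau XD)_{ii'}=A(\tau\chi(i))_{ii'}+O(\kappa/d).$$
Both $B$ and $q_M(\tau XD)$ have only five block diagonals, so their difference has norm $O(\kappa/d)$. Together with (5), this proves the claim. $\blacksquare$

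A witness has no time structure. We let it act on one period of a signal, and obtain causality by delaying its output through a filter with almost real frequency response.

**Lemma 4.** *Suppose that a $\delta$-witness exists for some selection, and let $\delta'>\delta$. Then there are a linear periodic $H_2\in\mathcal H_{\delta'}$ and signals $u_N\in\mathcal L_2^n$ such that*
$$\|u_N\|\to\infty,\qquad\sup_N\|u_N+H_2H_1u_N\|<\infty .$$

*Proof.* Let $(\mathfrak h,X,y)$ be the witness, for the selection $\lambda$. Write its Gram matrix as a finite sum $Z=\sum_a\operatorname{Re}(z_az_a^*)$, with $z_a=(G(j\omega_a)v_a,v_a)$. For large $T$, move the $\omega_a$ to nearby distinct positive multiples $\tilde\omega_a$ of $2\pi/T$. Define
$$(\tilde y,\tilde v)(t)=\sqrt{2/T}\;\operatorname{Re}\sum_a\big(G(j\tilde\omega_a)v_a,\ v_a\big)e^{j\tilde\omega_at}.$$
Then $\tilde y$ is the steady-state response of $G$ to $\tilde v\ne0$. The Gram matrix $\tilde Z$ of this pair in $\mathcal L_2[0,T]$ can be made arbitrarily close to $Z$.

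Write $(\tilde y,\tilde v)=\tilde Z^{1/2}e$, where $e$ is an orthonormal $2n$-tuple in $\mathcal L_2[0,T]$. The tuple $Z^{1/2}e$ has Gram matrix $Z$ and is close to $(\tilde y,\tilde v)$. So there is an isometry $\mathfrak h\to\mathcal L_2[0,T]$ that takes $(y,Xy)$ to $Z^{1/2}e$.

Transport $X$ by this isometry and extend it by zero. This preserves property 1 of Definition 3, because $Q\succeq0$. Since $y\ne0$, a small rank-one correction then gives an operator $\tilde X$ on $\mathcal L_2^n[0,T]$ with $\tilde X\tilde y=\tilde v$. For a sufficiently good approximation,
$$q_M(\tau\tilde X)\succeq-\tfrac12(\delta+\delta')I,\qquad M\in\mathbf M(\lambda),\quad\tau\in[0,1].$$

Next, for each $\eta>0$ there is a real polynomial $f$ with $f(0)=0$ and $f(1)=1$ that maps the unit circle into the $\eta$-neighbourhood of $[0,1]$. To see this, consider
$$h(\zeta)=\left(\frac{1-r}{1-r\zeta}\right)^{\alpha},\qquad 0<r<1.$$
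On the closed unit disk, $|h|\le1$ and $|\arg h|\le\alpha\pi/2$. Also $h(1)=1$ and $h(0)=(1-r)^\alpha$. Choose $\alpha>0$ small and then $r$ close to $1$. Subtract $h(0)$, truncate the Taylor series, and normalize the value at $1$.

Write $f(\zeta)=\sum_{i\ge1}f_i\zeta^i$. Split a signal $x$ into its successive periods $x_{[k]}\in\mathcal L_2^n[0,T]$, with $x_{[k]}=0$ for $k<0$, and define
$$(H_2x)_{[k]}=\sum_{i\ge1}f_i\,\tilde Xx_{[k-i]}.\tag{6}$$
This system is linear and periodic. It is causal because it uses only earlier periods.

Parseval's identity in the index $k$ gives
$$\sigma_M(x,\tau H_2x)=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma_M\big(\hat x(\theta),\ \tau f(e^{j\theta})\tilde X\hat x(\theta)\big)\,d\theta,\tag{7}$$
where $\sigma_M$ is extended to a Hermitian form. For small $\eta$, the right side is at least $-\delta'\|x\|^2$ for all $M\in\mathbf M(\lambda)$ and $\tau\in[0,1]$. Hence $H_2\in\mathcal H_{\delta'}$.

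Finally, put $u_N=-\Gamma_{NT}\tilde v$. Stability of $G$ gives $H_1u_N=\Gamma_{NT}\tilde y+O(1)$ in $\mathcal L_2^n$. Since $\tilde X\tilde y=\tilde v$ and $f(1)=1$, it follows that $H_2H_1u_N=-u_N+O(1)$. $\blacksquare$

*Proof of Theorem 1(b) and (c).* Apply Lemma 3 to a selection for which the test fails. Then apply Lemma 4, taking $C=2C_0$ in (b). The inputs $w_N=u_N+H_2H_1u_N$ are bounded in $\mathcal L_2^n$, whereas their responses $u_N$ are not. $\blacksquare$

### C. Consequences

Throughout this subsection, $H_1$ is as in Theorem 1, and (A1) and (A2) hold. We say that the loop is *robustly stable with tolerance* if, for some $\delta>0$, it is incrementally bounded for every $H_2\in\mathcal H_\delta$. The tolerance can be removed under the following regularity condition.

- **(A3)** If $y\ne0$ and $\psi(y,\tau v)\ge0$ for all $\tau\in[0,1]$, then $\psi(y,\tau v)>0$ for all $\tau\in[0,1)$.

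By (1), this holds when all multipliers have $Q\succ0$ and $R\preceq0$.

**Corollary 1.** *The loop is robustly stable with tolerance if and only if $\mathrm T_d$ holds for some $d$. Under (A3), this is also equivalent to*
$$\sup_{H_2\in\mathcal H_0}\|F_{[H_1,H_2]}\|_\Delta<\infty .$$
*If all multipliers are positive-negative, one may take $d=1$.*

*Proof.* Given Theorem 1, it remains to show under (A3) that the supremum is infinite when all tests fail.

Fix $\epsilon\in(0,1)$. Then $(1-\epsilon)\mathcal H_\delta\subseteq\mathcal H_0$ for small $\delta$. Otherwise there would be increments $(y_i,v_i)$ of systems in $\mathcal H_{1/i}$, rescaled so that $\|y_i\|=1$, and numbers $\tau_i\le1-\epsilon$ with $\psi(y_i,\tau_iv_i)<0$. A convergent subsequence of their Gram matrices and of the $\tau_i$ would contradict (A3).

Take $H_2\in\mathcal H_\delta$ and $u_N$ from Lemmas 3 and 4. Then
$$u_N+(1-\epsilon)H_2H_1u_N=\epsilon u_N+O(1).$$
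The supremum is therefore at least $1/\epsilon$. $\blacksquare$

**Corollary 2 (Elimination of disjunctions).** *The loop is robustly stable with tolerance if and only if it is so for each conjunction $\mathbf M(\lambda)$.*

*Proof.* Necessity follows from the inclusion of the classes. For sufficiency, Corollary 1 provides a successful test for each $\lambda$, and Theorem 1(a) applies. $\blacksquare$

**Example 2.** It is not enough to choose one IQC from each clause. Take $\gamma=1$, the plant of Example 1, and the clause
$$\|v\|^2\le2\|y_1\|^2\quad\text{or}\quad\|v\|^2\le2\|y_2\|^2 .$$
If one of these inequalities holds for all increments, then $H_2$ depends on only one input. The small-gain theorem then gives stability for $0\le k<1$. However,
$$H_2=-\frac1{\sqrt2}\begin{bmatrix}1&1\\0&0\end{bmatrix}$$
satisfies their average, belongs to $\mathcal H_0$, and destabilizes the loop for $k\ge1/\sqrt2$. $\square$

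Let $\delta^\star$ be the supremum of the $\delta\in[0,1]$ for which every $H_2\in\mathcal H_\delta$ gives an incrementally bounded loop. Put $\delta^\star=0$ if there is no such $\delta$.

**Corollary 3 (Computation of the margin).** *For $0<\epsilon<1/2$, the margin $\delta^\star$ is determined within $\epsilon$ by $O(\log(1/\epsilon))$ tests of depth $O(\kappa/\epsilon)$. For rational data it is thus computable to any accuracy. For a conjunction and fixed $\kappa/\epsilon$, each test is an LMI of size polynomial in $n$, $m$ and the order of $H_1$.*

*Proof.* Add $\delta\operatorname{diag}(I,0)$ to every multiplier, where $\delta\in[0,1]$. This preserves (A1) and (A2), and increases $\kappa$ by a factor of at most four. If $\mathrm T_d$ holds for the new data, then $\delta^\star\ge\delta$. If it fails, then $\delta^\star\le\delta+4C\kappa/d$. Now use bisection. Each $\mathrm T_d$ is a first-order sentence over the reals, so it is decidable by the Tarski–Seidenberg theorem. $\blacksquare$

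For intersections of disks, the hierarchy reduces to the test of [1, Theorem 2.B], which is identified with SRG separation in [1, Theorem 5.B].

**Corollary 4.** *Suppose all clauses are singletons $M_c=\Pi_c\otimes I$, where $\Pi_c\in\mathbb R^{2\times2}$, $(\Pi_c)_{11}>0$ and $(\Pi_c)_{22}\le0$. Then the loop is uniformly incrementally bounded on $\mathcal H_0$ if and only if a conic combination of the $M_c$ satisfies (3).*

*Proof.* Such a combination verifies $\mathrm T_1$. If there is none, separation gives a nonzero $Z\in\mathcal P$ with $\operatorname{tr}(M_cZ)\ge0$ for all $c$. Realize $Z$ as the Gram matrix of a pair $(y,v)$ with $\mathfrak h=\mathbb R^{2n}$. By (A1), $y\ne0$.

Since $\mathfrak h^n$ has even dimension, we can write $v=\alpha y+\beta Jy$, where $J$ is orthogonal and skew-symmetric. For $X=\alpha I+\beta J$,
$$\sigma_{M_c}(x,Xx)=\sigma_{M_c}(y,v)\,\|x\|^2/\|y\|^2\ge0 .$$
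By (1), this is a $0$-witness. Conclude as in Corollary 1. $\blacksquare$

## V. Undecidability

For positive-negative multipliers with rational entries, Corollary 1 makes robust stability with tolerance decidable. We now show that this fails for general conjunctions.

**Theorem 2.** *Consider conjunctions of static IQCs with rational entries that satisfy (A1) and (A2), and stable, strictly proper, first-order plants with rational coefficients. Each of the following properties is undecidable:*

1. *the loop is incrementally bounded for every $H_2\in\mathcal H_0$;*
2. *the loop is uniformly incrementally bounded on $\mathcal H_0$;*
3. *the loop is robustly stable with tolerance.*

*In particular, no computable function of the data bounds the smallest successful depth, when one exists.*

*Proof.* By the Novikov–Boone theorem, there is a finitely presented group $\Gamma_0$ for which it is undecidable whether a given word $a_0$ represents the identity [24, Chapter 12]. In the free product $\Gamma=\Gamma_0*\langle b_0\rangle$ with an infinite cyclic group, put $p=a_0b_0a_0^{-1}b_0^{-1}$. This element is trivial if $a_0$ is trivial, and has infinite order otherwise.

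By adding generators for subwords, we can effectively present $\Gamma$ by a finite set $\Sigma$ and relations of the form $ab=c$. We arrange that $\Sigma$ is closed under inversion and contains $p$ and the identity symbol $e$. We include the relations $eb=b$ and $aa^{-1}=e$ for all $a,b\in\Sigma$.

*The instance.* Take $n=2|\Sigma|$, and label the outputs of $H_2$ by $v_{i,a}$, with $i\in\{1,2\}$ and $a\in\Sigma$. Only the first two inputs $y_1,y_2$ will matter. Define
$$\begin{aligned}
\mathcal D&=\textstyle\sum_{i=1}^2\big(\|y_i\|^2-\langle y_i,v_{i,e}\rangle\big),\\
\beta_a&=\langle v_{1,a},y_2\rangle-\langle y_1,v_{2,a^{-1}}\rangle,\\
\beta_{abc}&=\langle v_{1,a^{-1}},v_{2,b}\rangle-\langle y_1,v_{2,c}\rangle .
\end{aligned}$$
For all $i$, all $a$ and all relations $ab=c$, impose the IQCs
$$\|v_{i,a}\|^2\le\|y_i\|^2,\qquad\pm\beta_a\le\mathcal D,\qquad\pm\beta_{abc}\le\mathcal D.\tag{8}$$
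Add the redundant gain bound $\gamma=|\Sigma|$. Then (A1) and (A2) hold. Define $y=Gv$ by
$$y_2=\frac1{s+1}\cdot\frac{v_{2,e}-v_{2,p}}2,$$
with all other components of $y$ equal to zero.

*If $p$ is trivial, all three properties hold.* By Lemma 1, it suffices to exclude the conclusion of Lemma 2. Suppose that conclusion holds. Passing to one more ultrapower gives an operator $X$ that satisfies (8), and a unit vector $y$ with $y=GXy$.

The first constraints in (8) show that $X$ has the form $v_{1,a}=A_ay_1$, $v_{2,a}=B_ay_2$, with contractions $A_a$ and $B_a$. Let $\mathfrak k$ be the space of vectors fixed by $B_e$.

Take the second input to be $x\in\mathfrak k$. Then $\mathcal D$ is quadratic in the first input, while each $\beta$ is linear in it. Letting the first input tend to zero in (8) shows that each $\beta$ vanishes identically in that input. Thus
$$A_a^*x=B_{a^{-1}}x,\qquad A_{a^{-1}}^*B_bx=B_cx\qquad(x\in\mathfrak k,\ ab=c).\tag{9}$$

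The relation $eb=b$ shows that $x'=B_bx$ is fixed by $A_e^*$. A contraction and its adjoint have the same fixed vectors, so $A_ex'=x'$. Now take $x'$ as the first input and let the second input tend to zero. The constraint on $\beta_e$ gives $B_e^*x'=x'$, and hence $x'\in\mathfrak k$.

So $\mathfrak k$ is invariant under every $B_b$, and (9) yields $B_aB_b=B_c$ on $\mathfrak k$. These operators therefore represent $\Gamma$ on $\mathfrak k$. In particular, $B_p=I$ on $\mathfrak k$.

The function $g=1/(s+1)$ satisfies $|g|^2=\operatorname{Re}g$ on the imaginary axis. Hence $y=GXy$ implies
$$1=\|y_2\|^2=\tfrac12\langle y_2,B_ey_2\rangle-\tfrac12\langle y_2,B_py_2\rangle .$$
Since $B_e$ and $B_p$ are contractions, this forces $y_2\in\mathfrak k$ and $B_py_2=-y_2$, a contradiction.

*If $p$ has infinite order, all three properties fail.* Induce the character $p\mapsto-1$ from the subgroup $\langle p\rangle$ to $\Gamma$. This gives an orthogonal representation $\pi$ on a separable real Hilbert space, and a unit vector $x$ with $\pi(p)x=-x$. After taking a countable direct sum, identify this space with $\mathcal L_2[0,1]$ so that $x$ is the constant function $1$. Define $\tilde X$ by $v_{i,a}=\pi(a)y_i$.

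Let $\zeta$ lie in the square $|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|\le1$. For the operator $\zeta\tilde X$, acting on complex inputs, we have
$$\mathcal D=(1-\operatorname{Re}\zeta)\big(\|y_1\|^2+\|y_2\|^2\big),$$
$$|\beta_a|\le2|\operatorname{Im}\zeta|\,\|y_1\|\|y_2\|,\qquad|\beta_{abc}|\le|1-\zeta|\,\|y_1\|\|y_2\|.$$
On the square, $|\zeta|\le1$, $|\operatorname{Im}\zeta|\le1-\operatorname{Re}\zeta$ and $|1-\zeta|\le\sqrt2\,(1-\operatorname{Re}\zeta)$. Thus $\zeta\tilde X$ satisfies (8).

The Schwarz–Christoffel map
$$f(\zeta)=c_0\int_0^\zeta(1-s^4)^{-1/2}\,ds,$$
normalized by $f(1)=1$, takes the closed unit disk onto this square. Its Taylor coefficients are nonnegative and sum to one, and $f(0)=0$. Define $H_2$ by (6) with $T=1$. By (7), $H_2\in\mathcal H_0$.

Let $\tilde y$ have second component $1$ and all other components zero, and extend $\tilde v=\tilde X\tilde y$ periodically. Then $\tilde v_{2,e}=1$ and $\tilde v_{2,p}=-1$, so $\tilde y$ is the steady-state response of $G$ to $\tilde v$. For $u_N=-\Gamma_N\tilde v$, summability of the coefficients of $f$ gives
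$$\|u_N+H_2H_1u_N\|=o(\sqrt N),\qquad\|u_N\|\ge\sqrt N .$$
The loop is therefore not incrementally bounded.

Deciding any of the three properties would thus solve the word problem in $\Gamma_0$. A computable bound on the depth would decide the third property, by Corollary 1. $\blacksquare$

## VI. Conclusions

We have given a complete hierarchy of robust stability tests for strictly proper LTI plants against gain-bounded causal uncertainty described by static incremental IQCs, with positive-negative multipliers inside disjunctions. A failed test of depth $d$ yields a linear periodic destabilizer within $O(1/d)$ of the constraints. Depth one suffices when all multipliers are positive-negative. For general conjunctions the margin remains computable to any accuracy, but robust stability itself is undecidable.

The results do not cover dynamic multipliers, plants with direct feedthrough, or disjunctions of multipliers that are not positive-negative. The destabilizing systems are time-varying, which the classes of [1] permit. We make no necessity claim for classes restricted to time-invariant systems.
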